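# Sharp Rates for Eigenvalue-Constrained Mixture Modeling in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

García-Escudero, Gordaliza, Matrán and Mayo-Iscar proved that a normal mixture fitted under an eigenvalue-ratio constraint is consistent for its population version, in fixed dimension and under a second moment condition. We prove a finite-sample form of their theorem that needs no uniqueness assumption and is explicit in the sample size $n$, the dimension $p$ and the number of components $G$. It also controls every local maximizer. For fixed $G\ge2$ and moments of order $r\in(2,4]$, the minimax loss of log-likelihood per coordinate has exact order $\min\{1,p/n\}^{1-2/r}$, and the constrained estimator attains it. The threshold for consistency is therefore $p=o(n)$, although the model has of the order of $p^2$ parameters. The one exception is the strictest constraint, for which the dimension disappears from the rate. Under fourth moments and in high dimension, the dependence on $G$ is optimal up to a factor $\log G$.

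**Keywords:** Mixtures; maximum likelihood; eigenvalue restrictions; misspecification; high dimension; minimax rates.

## 1 Introduction

Normal mixtures are often fitted to data that nobody believes to be exactly a normal mixture. Given observations $x_1,\dots,x_n\in\mathbb R^p$, the usual criterion is

$$\sum_{i=1}^n\log f_\theta(x_i),\qquad f_\theta=\sum_{g=1}^G\pi_g\,\varphi(\cdot;\mu_g,\Sigma_g),$$

with $\varphi$ the normal density. This criterion is unbounded, because a component can collapse onto an observation.

Hathaway (1985) dealt with the univariate case by bounding the ratio of the variances. García-Escudero et al. (2015) bounded the ratio of all the eigenvalues of $\Sigma_1,\dots,\Sigma_G$ by a constant $c$. Their Propositions 2.1 and 2.2 concern any distribution with a finite second moment that is not concentrated on $G$ points. They show that the population problem has a solution and that, if it is unique, the empirical solutions converge to it almost surely.

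Coretto and Hennig (2017, 2025) extended this theory to models with a noise component and to elliptical components. Nguyen (2027) proves convergence to the set of population maximizers under modal constraints on a compact parameter space. For correctly specified univariate mixtures, Tanaka (2009) lets $c$ increase with $n$. All these results keep the dimension fixed and give no rate.

The closest quantitative work that we know is by Telgarsky and Dasgupta (2013). They bound the deviations of the mixture log-likelihood when the eigenvalues lie in a prescribed interval, with rates that approach $n^{-1/2}$ as more moments are assumed. Bounds based on metric entropy (e.g., Maugis and Michel 2011) are governed by the number of parameters, which here is of order $Gp^2$. Up to logarithms, this is also the sample size needed to estimate a mixture in total variation (Ashtiani et al. 2020).

In this work we find the exact rate for the constrained problem, measured by its own objective function. The effective dimension turns out to be $p$ rather than $p^2$. No bounds on the means, the weights or the overall scale are imposed on the fit, and the rate contains no logarithm of $n$ or $p$.

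Several ideas come from the theory of $k$-means. Biau et al. (2008) wrote its loss as a minimum of linear forms and obtained a dimension-free bound of order $G/\sqrt n$. Fefferman et al. (2016) and Appert and Catoni (2021) reached $\sqrt{G/n}$ up to logarithms involving $n$, and Klochkov et al. (2021) treated heavy tails. We avoid logarithms of $n$ by using Talagrand's (2014) chaining bound for uniformly convex sets, with the proof of van Handel (2018). Bartlett et al. (1998) derived lower bounds from distributions with many optimal quantizers. Our lower bounds rest on a similar principle, with the ties created by the scatter matrices.

Section 2 states the results, Section 3 gives two examples and Section 4 concludes. The proofs are in the Appendix.

## 2 Problem statement and theoretical results

Let $X,X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^p$, and let $P_n$ be the empirical measure of $X_1,\dots,X_n$. Fix $c\ge1$. We write $\Theta_c$ for the set of parameters $\theta=(\pi_g,\mu_g,\Sigma_g)_{g\le G}$ that satisfy:

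**(ER)** The largest of the eigenvalues of $\Sigma_1,\dots,\Sigma_G$ is at most $c$ times the smallest.

Put $L(\theta,Q)=\int\log f_\theta\,dQ$. The population and empirical problems consist in maximizing $L(\cdot,P)$ and $L(\cdot,P_n)$ over $\Theta_c$. We denote by $\theta_n$ any measurable choice of an empirical solution, defined arbitrarily if there is none. We assume throughout that $E|X|^2<\infty$ and that:

**(PR)** $V_G(P):=\inf_{\mu_1,\dots,\mu_G}E\min_g|X-\mu_g|^2>0$. Equivalently, no set of $G$ points carries all the mass of $P$.

A log-density in $\mathbb R^p$ is typically of order $p$, so we measure a fit by its loss per coordinate,

$$\mathcal E(\theta,P)=\frac1p\Big(\sup_{\theta'\in\Theta_c}L(\theta',P)-L(\theta,P)\Big).$$

Let $\tau_g=\pi_g\varphi(\cdot;\mu_g,\Sigma_g)/f_\theta$. We call $\theta\in\Theta_c$ *stationary* for $Q$ if

$$\int\tau_g\,dQ=\pi_g\ \text{ for all } g,\qquad \int\sum_g\tau_g(x)\,(x-\mu_g)'\Sigma_g^{-1}(x-\mu_g)\,dQ(x)=p. \tag{1}$$

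These are the first-order conditions for the positive weights and for a common rescaling of the scatter matrices. Neither operation affects (ER), so every local maximizer is stationary.

Finally, set $d=p$ if $c>1$ and $d=1$ if $c=1$, and define

$$\varepsilon_n=\log(2G)\sqrt{\frac{Gd}{n}},\qquad U(x)=\frac{|x-EX|^2+E|X-EX|^2}{V_G(P)}+\frac{\log G}{p}.$$

We abbreviate $U(X)$ to $U$.

**Proposition 2.1** *There are random variables $Z_n\ge0$, tending to $0$ almost surely, and a constant $C$ depending only on $c$, such that*

$$EZ_n\le C\Big(\varepsilon_n\sqrt{E[U^2;\,U\le M]}+E[U;\,U>M]\Big)\quad\text{for all } n\ge1,\ M>0, \tag{2}$$

*and such that the following hold whenever $Z_n\le1/2$:*

*(a) The empirical problem has a solution.*

*(b) Every $\theta$ stationary for $P_n$ satisfies $|L(\theta,P_n)-L(\theta,P)|\le pZ_n$.*

*(c) Every empirical solution $\theta$ satisfies $\mathcal E(\theta,P)\le2Z_n$.*

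Part (b) bounds the amount by which the sample likelihood can overrate any local maximizer. The first part of the next result contains the consistency theorem of García-Escudero et al. (2015).

**Corollary 2.2** *(a) For fixed $P$ and $G$, the population problem has a solution. Almost surely, the mixing measure $\sum_g\pi_g\delta_{(\mu_g,\Sigma_g)}$ of $\theta_n$ approaches, in the weak topology, the set of mixing measures of population solutions.*

*(b) Let $P$, $p$ and $G$ depend on $n$. If the corresponding variables $U$ are uniformly integrable and $Gd\log^2(2G)=o(n)$, then $\mathcal E(\theta_n,P)\to0$ in probability.*

For $2<r\le4$ and $\kappa\ge1$, let $\mathcal P_{r,\kappa}$ be the class of distributions on $\mathbb R^p$ that satisfy (PR) and

$$\big(E|X-EX|^r\big)^{2/r}\le\kappa\,V_G(P).$$

For an estimator $T_n$ with values in $\Theta_c$, let

$$\mathfrak R_{r,\kappa}(T_n)=\sup_{P\in\mathcal P_{r,\kappa}}E\min\{1,\mathcal E(T_n,P)\}.$$

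**Proposition 2.3** *Fix $c\ge1$, $G\ge2$ and $r\in(2,4]$. There is a constant $C=C(c,G,r)$ such that, for all $\kappa\ge C$ and all $n,p\ge1$,*

$$\frac1C\min\Big\{1,\frac dn\Big\}^{1-2/r}\le\ \inf_{T_n}\mathfrak R_{r,\kappa}(T_n)\ \le\ \mathfrak R_{r,\kappa}(\theta_n)\ \le\ C\kappa\min\Big\{1,\frac dn\Big\}^{1-2/r}.$$

Thus, for $c>1$, the constrained estimator is uniformly consistent if $p=o(n)$, and otherwise no estimator in $\Theta_c$ is. The last result lets $G$ grow.

**Proposition 2.4** *Fix $c>1$. There is a constant $C=C(c)$ such that, whenever $G\ge2$, $\kappa\ge C$ and $p\ge C\log(Gn)$,*

$$\frac1C\min\Big\{1,\sqrt{\frac{Gp}n}\Big\}\le\ \inf_{T_n}\mathfrak R_{4,\kappa}(T_n)\ \le\ \mathfrak R_{4,\kappa}(\theta_n)\ \le\ C\kappa\log(2G)\sqrt{\frac{Gp}n}.$$

*The lower bound already holds for distributions with $|X-EX|^2\le C\,V_G(P)$ almost surely.*

## 3 Examples

### 3.1 Normal mixtures in high dimension

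Let $P=\sum_k\pi_k^0\varphi_k^0$ be a mixture of $G\le e^p$ normal laws, with eigenvalues in $[1,c]$ and means of norm $O(\sqrt p)$. No separation is assumed. The Gaussian rate-distortion bound (Cover and Thomas 2006, Ch. 10) states that

$$V_G(N(\mu,\Sigma))\ge p\,(\det\Sigma)^{1/p}G^{-2/p}. \tag{3}$$

Since $V_G$ is concave in the distribution, $P\in\mathcal P_{4,\kappa}$ with $\kappa$ bounded.

Let $B_{kg}=-\log\int(\varphi_k^0\varphi_g)^{1/2}$ be the Bhattacharyya distance between a true and a fitted component. Jensen's inequality and $\sum_g\sqrt{\pi_g}\le\sqrt G$ give $\mathrm{KL}(\varphi_k^0\|f_\theta)\ge2\min_gB_{kg}-\log G$. Also $\sum_k\pi_k^0\mathrm{KL}(\varphi_k^0\|f_\theta)\le p\,\mathcal E(\theta,P)+\log G$. Hence, when $\varepsilon_n\to0$, the components of $\theta_n$ satisfy

$$\frac1p\sum_k\pi_k^0\min_gB_{kg}=O_P\Big(\varepsilon_n+\frac{\log G}p\Big).$$

For fixed $G$ and $p\to\infty$ with $p=o(n)$, every component of non-vanishing weight is recovered in this per-coordinate distance.

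### 3.2 The $k$-means criterion

Let $P$ be supported by the unit ball, in any dimension. We have $\min_g|x-\mu_g|^2=|x|^2+\min_g\langle(\mu_g,|\mu_g|^2),(-2x,1)\rangle$. Lemma A.3 and symmetrization therefore bound the expected excess distortion of empirical $G$-means by $C\log(2G)\sqrt{G/n}$, with no logarithm of $n$.

## 4 Discussion

Besides making the likelihood bounded, the eigenvalue-ratio constraint limits overfitting at all local maximizers at once. For fixed $G\ge2$, no other way of selecting a constrained mixture has a better worst-case rate, even under heavy tails. There is also a sharp difference between $c=1$, where the dimension is irrelevant, and any $c>1$, where $n$ must dominate $p$.

Some questions remain. The bounds in Proposition 2.4 differ by a factor $\log(2G)$, and the lower one requires $p\ge C\log(Gn)$. We have not optimized the dependence on $c$ or $\kappa$. Under misspecification our rates concern the likelihood, and rates for the parameters would need information on the curvature of the population problem.

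## A Appendix: Proofs of existence, consistency and optimality results

We write $Qh=\int h\,dQ$. The constant $C$ may change from line to line.

### A.1 Existence

Condition (ER) holds if and only if, for some $\lambda>0$, all the matrices $S_g=\Sigma_g^{-1}/(2p\lambda)$ have their eigenvalues in $[1/c,1]$. Given such a $\lambda$ (the smallest one, unless stated otherwise), put

$$b_g=-\frac{\log\det S_g}{2p}-\frac{\log\pi_g}p\ge0,\qquad q_g(x)=\lambda(x-\mu_g)'S_g(x-\mu_g)+b_g,\qquad h_\theta=-\frac1p\log\sum_ge^{-pq_g}.$$

Up to an additive constant depending only on $p$, the quantity $-L(\theta,Q)/p$ equals

$$\mathcal R(\theta,Q)=-\tfrac12\log\lambda+Qh_\theta .$$

Since $\sum_ge^{-pb_g}\le1$, we have

$$h_\theta(x)\ge\frac\lambda c\min_g|x-\mu_g|^2,\qquad \min_gq_g-\frac{\log G}p\le h_\theta\le\min_gq_g, \tag{4}$$

$$h_\theta(x)\le2h_\theta(y)+2\lambda|x-y|^2. \tag{5}$$

For (5), use $q_g(x)-b_g\le2(q_g(y)-b_g)+2\lambda|x-y|^2$ and the Cauchy–Schwarz inequality with weights $e^{-pb_g}$. From (4),

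$$\mathcal R(\theta,Q)\ge-\tfrac12\log\lambda+\lambda V_G(Q)/c. \tag{6}$$

In the next two lemmas, $Q$ has a finite second moment and $V_G(Q)>0$. The first is the existence result of García-Escudero et al. (2015), included for completeness.

**Lemma A.1** *Every maximizing sequence for $L(\cdot,Q)$ has a subsequence whose mixing measures converge weakly to that of a maximizer.*

**Proof:** By (6), the supremum is finite and $\lambda$ stays in a compact subset of $(0,\infty)$. Along a subsequence, the weights and scatter matrices converge, and each mean converges or tends to infinity. The densities are uniformly bounded and converge pointwise to the sum $f$ of the limiting terms with finite means. Fatou's lemma gives $Q\log f\ge\sup L(\cdot,Q)$. Hence $f\neq0$, and $f/\int f$ belongs to the model. This forces $\int f=1$, so the escaping components have vanishing weight and $f$ is a maximizer. □

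**Lemma A.2** *If $\theta$ is stationary for $Q$, then $\lambda\le c/(2V_G(Q))$ and $Qh_\theta\le c/2+(\log G)/p$.*

**Proof:** The second equation in (1) reads $Q\sum_g\tau_g(q_g-b_g)=1/2$. Its left side is at least $\lambda V_G(Q)/c$. Moreover,

$$Qh_\theta\le Q\sum_g\tau_gq_g=\frac12+\sum_g\pi_gb_g\le\frac{1+\log c}2+\frac{\log G}p.\qquad\square$$

### A.2 Consistency and upper bounds

For a subset $T$ of a pseudometric space, let

$$\gamma_2(T)=\inf\ \sup_{t\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(t,T_k),$$

where the infimum is over subsets of the space with $|T_0|=1$ and $|T_k|\le2^{2^k}$. We use four standard facts. The first three belong to the basic theory in Talagrand (2014, Ch. 2). The last is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (1986).

1. If $(Y_t)$ has sub-Gaussian increments for the pseudometric, then $E\sup_{s,t\in T}|Y_s-Y_t|\le C\gamma_2(T)$.
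2. For the sum of three pseudometrics, $\gamma_2(T^1\times T^2\times T^3)\le C\sum_j\gamma_2(T^j)$.
3. $\gamma_2(T)\le C\int_0^\infty\sqrt{\log\mathcal N(T,t)}\,dt$, where $\mathcal N$ is the covering number.
4. For any seminorm on a Euclidean space and any $M\ge1$, the Euclidean unit ball is covered by $e^M$ seminorm balls of radius $CM^{-1/2}E\|\mathbf z\|$, where $\mathbf z$ is standard normal.

**Lemma A.3** *Let $\phi_1,\dots,\phi_n$ lie in a Euclidean space $\mathbb H$, and let $K^2=\sum_i|\phi_i|^2$. Equip $\mathbb H^G$ with the seminorm $\|W\|^2=\sum_i\max_g\langle w_g,\phi_i\rangle^2$. Then the ball $B=\{W:\sum_g|w_g|^2\le1\}$ satisfies $\gamma_2(B)\le CK\log(2G)$.*

**Proof:** We may assume $K>0$. Let $e_0=\sup_B\|W\|\le K$. For $k\ge1$, let $e_k$ be the least radius of $2^{2^k}$ seminorm balls covering $B$. Put $S^2=\sum_k2^ke_k^2$.

*Step 1: $S\le CK\log(2G)$.* Use the eigenvectors of $\sum_i\phi_i\phi_i'$ as coordinates, with eigenvalues $\Lambda_1\ge\Lambda_2\ge\dots$ padded by zeros. Then

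$$\|W\|^2\le\sum_l\Lambda_l\sum_gw_{gl}^2,\qquad\sum_l\Lambda_l=K^2,\qquad\sum_{b\ge0}2^b\Lambda_{2^b}\le2K^2 .$$

Fix $M=2^k$ and divide the indices $l$ into three ranges.

The first range consists of the blocks $[2^b,2^{b+1})$ with $2^b\le M/(2G)^2$. On such a block, approximate $W$ within Euclidean distance $2^b/M$ by a net with at most $(3M/2^b)^{G2^b}$ points. The logarithms of these cardinalities add up to at most $CG\sum_b\sqrt{M2^b}\le CM$. The squared seminorm error is at most $\sum_{2^b\le M}\Lambda_{2^b}(2^b/M)^2$.

The second range consists of the remaining $l\le M$, all of which exceed $M/(2G)^2$. The largest of $G$ squared standard normal variables has mean at most $C\log(2G)$. Fact 4 therefore gives a net of size $e^M$ with squared error at most

$$\frac{C\log(2G)}M\sum_{M/(2G)^2<l\le M}\Lambda_l .$$

On the third range, $l>M$, approximate by zero. The squared error is at most $\Lambda_M$.

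Combining the ranges, for an absolute constant $k_0$, $e_{k+k_0}^2$ is at most three times the sum of these squared errors. Multiply by $2^k$ and sum over $k$. The first and third ranges contribute at most $CK^2$. Each $l$ satisfies $2^k/(2G)^2<l\le2^k$ for at most $C\log(2G)$ values of $k$, so the second contributes at most $CK^2\log^2(2G)$. The terms of $S^2$ with $k<k_0$ add at most $CK^2$.

*Step 2: $\gamma_2(B)\le CS$.* This is Talagrand's bound, and we reproduce van Handel's argument. Let $D=\{Y:\langle Y,W\rangle\le\|W\|\text{ for all }W\}$. Define $d_k$ for $D$ as $e_k$ was defined for $B$, but with centers in $D$.

For $Y,Y'\in D$ we have $|Y|^2\le\|Y\|\le e_0|Y|$ and $|Y-Y'|^2\le2\|Y-Y'\|$. The first inequality gives $d_0\le e_0^2$. By the second, each piece of an optimal cover of $D$ lies in a translate of $\sqrt{2d_k}\,B$. Covering these translates and recentering in $D$, we get

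$$d_{k+1}\le2\sqrt{2d_k}\,e_k\le d_k/4+8e_k^2 .$$

Therefore $\sum_k2^kd_k\le34S^2$.

Given $W\in B$ and $t>0$, let $Y_t$ minimize $|Y|^2/2+t\|W-Y\|$, with minimum value $F(t)\in[0,1/2]$. The optimality condition gives $Y_t\in tD$. For $t'<t$ we have $(t-t')\|W-Y_t\|\le F(t)-F(t')$. With $t_k=2^{k/2}/S$, telescoping yields $\sum_k2^{k/2}\|W-Y_{t_k}\|\le CS$. Take for $T_k$ the $k$-th net of $D$, multiplied by $t_k$. Then

$$\sum_k2^{k/2}\operatorname{dist}(W,T_k)\le CS+S^{-1}\sum_k2^kd_k\le CS.\qquad\square$$

A translation and a common change of scale do not affect Proposition 2.1. In its proof we therefore assume $EX=0$ and $V_G(P)=1$. Then $s:=E|X|^2\ge1$ and $U(x)=|x|^2+s+(\log G)/p$.

Let $\mathcal H$ consist of the functions $h=-\beta^{-1}\log\sum_ge^{-\beta q_g}$, together with their pointwise limits. Here $\beta\ge p$, and the $q_g$ have the form above with $\lambda\le c$ and arbitrary $b_g\in[0,\infty)$. The class contains $h_\theta$ whenever $\lambda\le c$, and it contains every function $\min_g|x-\mu_g|^2$.

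**Lemma A.4** *For any points $x_i$ and independent uniform signs $\sigma_i$,*

$$E\sup_{h\in\mathcal H}\Big|\sum_i\sigma_i\min\{h(x_i),12cU(x_i)\}\Big|\le C\log(2G)\sqrt{Gd}\;K,\qquad K^2=\sum_iU(x_i)^2,$$

*where $C$ depends only on $c$.*

**Proof:** Pointwise limits do not change the supremum. Put $\rho_g=\sqrt{q_g(0)}$ and $\nu_g=\lambda S_g\mu_g/\rho_g$, with $\nu_g=0$ if $\rho_g=0$. Then $|\nu_g|^2\le c$. For fixed $x$, define

$$u_g=\frac{\lambda x'S_gx}{U(x)}\in[0,c],\qquad v_g=\frac{\nu_g'x}{\sqrt{U(x)}}\in[-\sqrt c,\sqrt c],\qquad z_g=\frac{\rho_g}{\sqrt{U(x)}},\qquad y_g=\frac{z_g}{1+z_g}\in[0,1).$$

Let $\bar\beta=\beta U(x)\ge\max\{1,\log G\}$ and $Q_g=u_g-2z_gv_g+z_g^2$. Then $h(x)/U(x)$ equals

$$\Psi(u,v,y)=-\bar\beta^{-1}\log\sum_ge^{-\bar\beta Q_g}.$$

We claim that $\min\{\Psi,12c\}$ is $C$-Lipschitz for the maximum norm on the box where $(u,v,y)$ ranges. The numbers $\omega_g=e^{-\bar\beta(Q_g-\Psi)}$ add up to one, and $dz_g/dy_g=(1+z_g)^2$. So the gradient of $\Psi$ has $\ell_1$-norm at most $C\sum_g\omega_g(1+z_g)^3$. Now $Q_g\ge z_g^2/2-2c$. If $\Psi\le12c$ and $z_g^2\ge4(14c+1)$, then $Q_g-\Psi\ge1+z_g^2/4$, and hence $\omega_g\le G^{-1}e^{-z_g^2/4}$. The gradient is thus bounded wherever $\Psi\le12c$, which proves the claim.

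Consequently, the process in the statement has sub-Gaussian increments for a constant multiple of $\Delta_u+\Delta_v+\Delta_y$. Here $\Delta_u^2=\sum_iU(x_i)^2\max_g|u_g(x_i)-\tilde u_g(x_i)|^2$, tildes refer to a second parameter, and $\Delta_v,\Delta_y$ are defined likewise.

For $\Delta_u$, write $U(x)u_g=\langle(\lambda,\lambda(I-S_g)),(|x|^2,-xx')\rangle$, with the Frobenius product on matrices. The first vector has squared norm at most $2c^2d$, and the second has norm at most $\sqrt2\,U(x)$. Lemma A.3 bounds the corresponding $\gamma_2$ by $C\sqrt{Gd}\,K\log(2G)$.

For $\Delta_v$, the same argument applies to $U(x)v_g=\langle\nu_g,\sqrt{U(x)}\,x\rangle$.

For $\Delta_y$, note that every $y_g(x_i)$ increases with $\rho_g$. Let $Y(\rho_g)=K^{-2}\sum_iU(x_i)^2y_g(x_i)\in[0,1]$. Then

$$\Delta_y^2\le K^2\min\Big\{1,\sum_g|Y(\rho_g)-Y(\tilde\rho_g)|\Big\}.$$

The diameter is at most $K$, and the covering number at radius $tK$ is at most $(1+G/t^2)^G$. Fact 3 gives $\gamma_2\le CK\sqrt{G\log(2G)}$.

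Facts 1 and 2 complete the proof, because the single function $h=|x|^2$ contributes at most $K$. □

**Proof of Proposition 2.1:** Let

$$Z_n=\sup\{|P_nh-Ph|:\ h\in\mathcal H\text{ continuous},\ 0\le h\le12cU\}.$$

This class is separable for locally uniform convergence and has an integrable envelope, so $Z_n$ is measurable. Split each $h$ according to whether $U\le M$. The part where $U>M$ contributes at most $24c\,E[U;U>M]$ to $EZ_n$. For the other part, apply symmetrization, then Lemma A.4 to the observations with $U\le M$, and then Jensen's inequality. This gives (2), and in particular $EZ_n\to0$. Since $Z_n$ is a nonnegative reverse submartingale (van der Vaart and Wellner 1996, Section 2.4), it tends to $0$ almost surely.

Suppose $Z_n\le1/2$. Taking $h=|x|^2$ gives $s_n:=P_n|\cdot|^2\le2s$. Next let $h=\min_g|\cdot-\mu_g|^2$ attain $V_G(P_n)\le s_n$. Averaging $h(x)\le2h(y)+2|x-y|^2$ over $y\sim P_n$ gives $h(x)\le6s_n+4|x|^2\le12U(x)$. Hence $V_G(P_n)\ge Ph-Z_n\ge1/2$, and Lemma A.1 gives (a).

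Let $\theta$ be stationary for $Q\in\{P,P_n\}$. Lemma A.2 gives $\lambda\le c$. Averaging (5) over $y\sim Q$, we get

$$0\le h_\theta(x)\le c+2(\log G)/p+4c(|x|^2+2s)\le12cU(x).$$

Thus $|\mathcal R(\theta,P_n)-\mathcal R(\theta,P)|\le Z_n$, which proves (b). Applying this to an empirical solution and to a population solution gives (c). □

**Proof of Corollary 2.2 and of the upper bounds:** By Proposition 2.1, $\min\{1,\mathcal E(\theta_n,P)\}\le2Z_n$. Part (a) now follows from Lemma A.1. For (b), let $n\to\infty$ and then $M\to\infty$ in (2).

If $P\in\mathcal P_{r,\kappa}$, then $A:=(EU^{r/2})^{2/r}\le2\kappa+(\log G)/p$. The two expectations in (2) are at most $M^{2-r/2}A^{r/2}$ and $M^{1-r/2}A^{r/2}$. Taking $M=A\varepsilon_n^{-4/r}$ yields

$$\mathfrak R_{r,\kappa}(\theta_n)\le C\Big(\kappa+\frac{\log G}p\Big)\Big(\frac{Gd\log^2(2G)}n\Big)^{1-2/r}.$$

Together with $\mathfrak R_{r,\kappa}\le1$, this gives the upper bounds in Propositions 2.3 and 2.4. □

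### A.3 Lower bounds

We bound the maximal risk from below by Bayes risks. Every distribution used will satisfy $\inf\mathcal R(\cdot,P)\le3$ and $V_G(P)\ge v$ for a positive constant $v$. By (6), there is then $\lambda_1=\lambda_1(c,v)$ such that, with $\lambda_0=e^{-8}$,

$$\mathcal E(\theta,P)>1\quad\text{unless}\quad\lambda_0\le\lambda\le\lambda_1. \tag{7}$$

From now on, $e_1,\dots,e_p$ is the canonical basis.

**Lemma A.5** *In the setting of Proposition 2.3, $\inf_{T_n}\mathfrak R_{r,\kappa}(T_n)\ge C^{-1}n^{-(1-2/r)}$ for all $n,p$ and all $\kappa\ge C$.*

**Proof:** Let $Q_0=N(0,I/p)$, $w=w_0/n$ and $T=w^{-1/r}$, where $w_0$ is a small constant. Draw $z$ uniformly from $\{Te_1,2Te_1,\dots,2GTe_1\}$ and let $P=(1-w)Q_0+w\delta_z$. By (3), $V_G(P)\ge1/(2G^2)$. Also $E|X|^r\le C$, so $P\in\mathcal P_{r,\kappa}$.

The minimum $\mathcal R_0$ of $\mathcal R(\cdot,Q_0)$ is attained by the density of $Q_0$ and equals $(1+\log2)/2$. The mixture $(1-w)Q_0+wN(z,I/p)$ shows that

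$$\inf\mathcal R(\cdot,P)\le(1-w)\mathcal R_0+w\big(3+\log(1/w)\big)\le3 .$$

If $\lambda\in[\lambda_0,\lambda_1]$ and all the means of $\theta$ are at distance at least $T/2$ from $z$, then (4) gives

$$\mathcal R(\theta,P)\ge(1-w)\mathcal R_0+w\big(\lambda_0T^2/(4c)-\tfrac12\log\lambda_1\big).$$

For small $w_0$, it follows that $\mathcal E(\theta,P)\ge wT^2/C=w^{1-2/r}/C$.

With probability at least $1/2$ the atom is not observed, and on that event the sample is independent of $z$. The means of an estimator are closer than $T/2$ to at most $G$ of the $2G$ candidates. They therefore miss $z$ with probability at least $1/4$. Together with (7), this proves the lemma. □

This settles the case $c=1$, and also the case of bounded $p$. Assume from now on that $c>1$ and that $p$ is large.

**A distribution with many tied solutions.** Let $m$ be an integer with $\xi G\le m\le G/2$, where $\xi>0$. Constants in this construction depend only on $c$ and $\xi$. Let $N$ be the largest multiple of $4$ not exceeding $\lambda_0p/(2c)$, and put

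$$u=\frac{N\log c}{2p},\qquad v=\xi/8,\qquad H=4\lambda_1+6 .$$

For large $p$, the number $u$ lies between a positive constant and $1$. Choose $R>2$ with $\lambda_0(R/2-1)^2/c\ge H+2$.

Suppose $\log G\le p/8$. By a volume argument, there are points $a_1,\dots,a_{G-m}$ orthogonal to $e_1,\dots,e_N$, with norms at most $2R$ and mutual distances at least $R$. For $j\le m$, cluster $j$ is the *star* $\{a_j,a_j+e_1,\dots,a_j+e_N\}$. For $j>m$, it is the *singleton* $\{a_j\}$. Let $P_0$ give mass $1/G$ to every $a_j$ and mass $1/(GN)$ to every tip $a_j+e_i$ of a star.

A point is closer than $1/\sqrt2$ to at most one tip. Hence $V_G(P_0)\ge(\xi-1/N)/2\ge2v$, and $V_G(P)\ge v$ whenever $P\ge P_0/2$. The fit with equally weighted components at the $a_j$, $\lambda=1$ and $S_g=I$ has $h_\theta(x)\le\min_j|x-a_j|^2+1$. It gives $\inf\mathcal R(\cdot,P)\le3$ for all the perturbations of $P_0$ used below, so (7) applies to them.

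Consider $\theta$ with $\lambda\in[\lambda_0,\lambda_1]$, and write $h=h_\theta$. Attach each component to a cluster whose $a_j$ is nearest to its mean. Let $k_j$ be the number of components attached to cluster $j$. Define

$$J_j=h(a_j)+\frac1N\sum_ih(a_j+e_i),\qquad D_j=J_j-\frac\lambda c-\frac{7u}8+u(k_j-2)\qquad\text{for a star},$$

$$J_j=h(a_j),\qquad D_j=J_j+u(k_j-1)\qquad\text{for a singleton}.$$

Thus $P_0h=G^{-1}\sum_jJ_j$. Given $\gamma\in(0,u/16)$, call cluster $j$ *regular* if $D_j\le\gamma$.

A regular cluster has $J_j\le\lambda_1+3$, so $h\le H$ on it by (5). By the choice of $R$, at any of its points the components attached elsewhere contribute at most $e^{-p(H+2)}$ to $\sum_ge^{-pq_g}$. In particular, $\min_gq_g\le H+1$ is attained there by an attached component.

**Lemma A.6** *Given $\zeta\in(0,1/100)$, there are $\gamma$, $\eta\in(0,\gamma/8)$ and $p_0$, depending only on $c,\xi,\zeta$, such that the following hold if $p\ge p_0$ and $\log G\le\eta p$.*

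*(a) A regular singleton has $k_j=1$. Its component satisfies $(S_g)_{ii}\ge1-\zeta$ for all but $\zeta N$ indices $i\le N$.*

*(b) A regular star has $k_j=2$. Let $g(i)$ minimize $q_g(a_j+e_i)$, and let $\alpha_g$ be the fraction of indices with $g(i)=g$. The smaller of the two fractions is within $\zeta$ of $1/4$, and*

$$\frac1N\sum_i\big|h(a_j+e_i)-\lambda/c-u\alpha_{g(i)}\big|\le\zeta .$$

*For all but $\zeta N$ indices, $(S_{g(i)})_{ii}\le1/c+\zeta$ and the other attached component has $(S_g)_{ii}\ge1-\zeta$.*

*(c) Components attached to regular clusters have $b_g\le C$ and $|\mu_g|\le C$.*

**Proof:** A regular singleton has $k_j\ge1$ and $u(k_j-1)\le\gamma$, so $k_j=1$. By (4), $b_g\le\gamma+\eta$. Hadamard's inequality gives

$$b_g\ge-\frac1{2p}\sum_{i\le N}\log(S_g)_{ii}. \tag{8}$$

Part (a) follows from $-\log t\ge1-t$ and Markov's inequality.

For a regular star, put $x_i=(S_{g(i)})_{ii}-1/c\ge0$ and define $y_i$ by

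$$q_{g(i)}(a_j+e_i)=\lambda/c+\lambda x_i+\lambda y_i+b_{g(i)}. \tag{9}$$

Let $z_g=S_g(\mu_g-a_j)$. Since $S_g\preceq I$, we have $y_i\ge|z_{g(i)}|^2-2\langle z_{g(i)},e_i\rangle$. For any vector $z$ and any set of $l$ indices, the sum of $|z|^2-2\langle z,e_i\rangle$ over the set is at least $l|z|^2-2\sqrt l\,|z|\ge-1$. Hence the negative parts satisfy $\sum_iy_i^-\le k_j$.

Let $\bar x$ be the average of the $x_i$. From (8), the inequality $-\log(1/c+x)\ge\log c-cx$ and the bound $cN/(2p)\le\lambda/4$, every attached component satisfies

$$t_g:=b_g-u\alpha_g+\frac{\lambda\bar x}4\ \ge\ \frac1{2p}\sum_{i:\,g(i)\ne g}\big(1-(S_g)_{ii}\big)\ \ge0. \tag{10}$$

Let $\alpha$ be the least $\alpha_g$ among the attached components. By (4) and (10), $h(a_j)\ge u\alpha-\lambda\bar x/4-\eta$. Add the average of (9), and use (4) and $D_j\le\gamma$, to obtain

$$u\Big(\alpha+\sum_g\alpha_g^2+k_j-\frac{23}8\Big)+\frac{\lambda\bar x}2+\sum_{g:\,\alpha_g>0}\alpha_gt_g+\frac\lambda N\sum_iy_i^+\ \le\ \gamma+2\eta+\frac{\lambda k_j}N .$$

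The bracket equals $1/8$ if $k_j=1$, and it is at least $k_j/24$ if $k_j\ge3$. Both cases are impossible when $\gamma$, $\eta$ and $1/p$ are small. If $k_j=2$, the bracket equals $2(\alpha-1/4)^2$.

Consequently $|\alpha-1/4|$, $\bar x$, both $t_g$ and $N^{-1}\sum_i|y_i|$ are uniformly small when $\gamma$, $\eta$ and $1/p$ are small. Now (9), (10), (4) and Markov's inequality give (b).

Finally, every component in (c) has $q_g\le H+1$ at some point of its cluster. This bounds $b_g$ and $\mu_g$. □

The next lemma repairs the irregular clusters and rearranges the regular ones.

**Lemma A.7** *In the setting of Lemma A.6, with $p_0$ large enough, let $\mathcal I$ be the set of irregular clusters. For each regular cluster $j$, let $\Pi_j$ be any permutation of the first $N$ coordinates. There is $\theta'\in\Theta_c$, represented with the same $\lambda$, such that $h_{\theta'}(x)\le h(\Pi_jx)+e^{-p\gamma/8}$ on each regular cluster $j$. Its cluster costs satisfy*

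$$J_j'\le\lambda_1+3\ \ (j\in\mathcal I),\qquad\sum_{j\in\mathcal I}(J_j-J'_j)\ge|\mathcal I|\gamma/2 .$$

**Proof:** Keep the components attached to each regular cluster $j$, transform them by $\Pi_j^{-1}$, and multiply their weights by $1-Ge^{-p\gamma/4}$. Discard the other components.

Give each irregular singleton one component with mean $a_j$ and $S=I$. Give each irregular star two components with mean $a_j$ and diagonal $S$. One has entries $1/c$ in positions $1,\dots,N/4$, and the other has entries $1/c$ in positions $N/4+1,\dots,N$. All remaining diagonal entries equal $1$. Each new component receives weight $e^{-p\gamma/4}$.

By Lemma A.6 there are now $2m+(G-2m)=G$ components. Their weights add up to at most one, and increasing them only decreases $h_{\theta'}$.

On a regular cluster, the attached components accounted for a fraction at least $1-e^{-2p}$ of $\sum_ge^{-pq_g}$. Since $Ge^{-p\gamma/4}\le e^{-p\gamma/8}$, the first claim follows for large $p$.

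An irregular singleton has $J_j'\le\gamma/4$. An irregular star has

$$J'_j\le\frac u4+\frac\lambda c+u\Big(\frac1{16}+\frac9{16}\Big)+\frac\gamma2=\frac\lambda c+\frac{7u}8+\frac\gamma2 .$$

The terms $u(k_j-2)$ and $u(k_j-1)$ in the $D_j$ add up to zero over all clusters and vanish on the regular ones. They therefore add up to zero over $\mathcal I$. As $D_j>\gamma$ on $\mathcal I$, the last claim follows. □

**Proof of Proposition 2.3:** It remains to prove the lower bound for $c>1$ and large $p$. Take $m=1$ and $\xi=1/G$. We choose $\zeta$ small, then $\gamma$ and $p_0$, and finally $w_0$ small.

Put $w=w_0\min\{1,p/n\}$, $T=w^{-1/r}$ and $\delta=wT^2=w^{1-2/r}$. Draw a uniform perfect matching $\mathcal M$ of $\{1,\dots,N\}$, and let

$$P=(1-w)P_0+\frac{2w}N\sum_{\{i,k\}\in\mathcal M}\delta_{a_1+T(e_i+e_k)} .$$

Since $wT^r=1$, we have $P\in\mathcal P_{r,\kappa}$ for $\kappa\ge C$.

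Call an index *seen* if the distant atom of its pair occurs in the sample. The expected number of seen indices is at most $2w_0p\le N/40$. So at most $N/20$ are seen, with probability at least $1/2$. Fix such a sample, and let $\theta$ be the value of the estimator. Conditionally on the sample, the matching of the unseen indices is uniform. We show that the conditional mean of $\min\{1,\mathcal E(\theta,P)\}$ is at least $\delta/C$. By (7), we may assume $\lambda\in[\lambda_0,\lambda_1]$.

Suppose first that some cluster is irregular. Apply Lemma A.7 with identity permutations. At the distant atoms we have $h\ge0$, and $h_{\theta'}\le CT^2$ by (5). Hence

$$\mathcal E(\theta,P)\ge(1-w)\Big(\frac\gamma{2G}-e^{-p\gamma/8}\Big)-C\delta\ge\frac\gamma{8G},$$

which suffices.

Suppose now that all clusters are regular. By (4) and Lemma A.6(c),

$$h\big(a_1+T(e_i+e_k)\big)=\lambda T^2\big(2/c+\psi_{ik}\big)+O(T),\qquad\psi_{ik}=\min_g\,(e_i+e_k)'(S_g-I/c)(e_i+e_k)\in[0,2].$$

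All but $G\zeta N$ indices satisfy all the diagonal bounds of Lemma A.6. Let $i,k$ be two such indices, and put $\omega=1-1/c$. We use the triangle inequality for the seminorms defined by $S_g-I/c$ and $I-S_g$.

- If $g(i)=g(k)$, then $\psi_{ik}\le4\zeta$.
- If $g(i)\ne g(k)$, the quadratic form is at least $(\sqrt{\omega-\zeta}-\sqrt\zeta)^2$ for the two components of the star. It is at least $2\omega-4\zeta$ for the others. So $\psi_{ik}\ge\omega/2$ for small $\zeta$.

Call a pair *mixed* if $g(i)\ne g(k)$, and let $Y$ count the mixed unseen pairs of $\mathcal M$. One of the two groups contains at least $N/8$ unseen indices, and the other at least $N/2$. The conditional mean of $Y$ is therefore at least $N/16$.

There is a permutation $\Pi$ of the unseen coordinates that maps all unseen pairs of $\mathcal M$, except at most one, to unmixed pairs. The function $h\circ\Pi$ corresponds to another element of $\Theta_c$ with the same $\lambda$. Moreover, $\Pi$ preserves $P_0$ and fixes the observed distant atoms. Thus

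$$\mathcal E(\theta,P)\ge Ph-P(h\circ\Pi)\ge\lambda\delta\Big(\frac{\omega Y}N-C\big(\zeta+N^{-1}+T^{-1}\big)\Big),$$

where $C$ does not depend on $\zeta$ or $w_0$. With the constants chosen as indicated, the right side is at most $1$, and its conditional mean is at least $\lambda_0\omega\delta/32$. □

**Proof of Proposition 2.4:** Only the lower bound remains. Take $m=\lfloor G/2\rfloor$, $\xi=1/3$ and a constant $\zeta\le u/32$. For large $C$, the condition $p\ge C\log(Gn)$ implies the hypotheses of Lemmas A.6 and A.7.

Put $\delta=\delta_0\min\{1,\sqrt{Gp/n}\}$, with $\delta_0$ small. Draw independent uniform signs $s_{j,2i}$ for $j\le m$ and $i\le N/2$, and set $s_{j,2i-1}=-s_{j,2i}$. Obtain $P_s$ from $P_0$ by multiplying the mass of $a_j+e_i$ by $1+\delta s_{ji}$. These distributions have $|X|\le2R+1$ and $V_G(P_s)\ge v$, as required.

Let $\theta$ have $\lambda\in[\lambda_0,\lambda_1]$. In a regular star, let $\alpha$ be the smaller fraction in Lemma A.6(b). Choose $\Pi_j$ so that every index of the smaller group is the image of an index with $s_{ji}=1$. Since $\sum_is_{ji}=0$, that lemma gives

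$$\frac1N\sum_is_{ji}\,h(a_j+\Pi_je_i)\le-u\alpha(1-2\alpha)+\zeta\le-\frac u{16}.$$

Compare $\theta$ with the fit $\theta'$ of Lemma A.7. For small $\delta_0$, the irregular clusters contribute to $G(P_sh-P_sh_{\theta'})$ at least

$$\sum_{j\in\mathcal I}\big((1-\delta)J_j-(1+\delta)J_j'\big)\ge|\mathcal I|\gamma/4\ge|\mathcal I|\delta u/16 .$$

Put $t_{ji}=h(a_j+e_i)\in[0,H]$ if star $j$ is regular, and $t_{ji}=0$ otherwise. We obtain

$$\min\{1,\mathcal E(\theta,P_s)\}\ge\frac\delta G\sum_{j\le m}\Big(\frac u{16}+\frac1N\sum_is_{ji}t_{ji}\Big)-e^{-p\gamma/8}, \tag{11}$$

because the right side is at most $1$ for small $\delta_0$. By (7), inequality (11) also holds when $\lambda\notin[\lambda_0,\lambda_1]$, with all $t_{ji}=0$.

Now let $\theta$ be an estimator, so that the $t_{ji}$ are functions of the sample. Reversing one pair of signs gives a distribution at Kullback–Leibler divergence at most $8\delta^2/(GN)$ from $P_s$. Pinsker's inequality and the convexity of total variation then give

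$$E\big|E[s_{ji}\mid X_1,\dots,X_n]\big|\le2\delta\sqrt{\frac n{GN}}\le\frac u{32H}$$

for small $\delta_0$. Hence $E[s_{ji}t_{ji}]\ge-u/32$, and the Bayes risk is at least $\delta u/96-e^{-p\gamma/8}$. Finally, $\delta\ge\delta_0n^{-1/2}$ and $p\ge C\log(2n)$. For large $C$, the exponential term is therefore at most half of the first term. □

## References

[1] Appert, G. and Catoni, O. (2021), "New bounds for $k$-means and information $k$-means," arXiv:2101.05728.

[2] Ashtiani, H., Ben-David, S., Harvey, N.J.A., Liaw, C., Mehrabian, A. and Plan, Y. (2020), "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, **67**(6).

[3] Bartlett, P.L., Linder, T. and Lugosi, G. (1998), "The minimax distortion redundancy in empirical quantizer design," *IEEE Trans. Inform. Theory*, **44**, 1802–1813.

[4] Biau, G., Devroye, L. and Lugosi, G. (2008), "On the performance of clustering in Hilbert spaces," *IEEE Trans. Inform. Theory*, **54**, 781–790.

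[5] Coretto, P. and Hennig, C. (2017), "Consistency, breakdown robustness, and algorithms for robust improper maximum likelihood clustering," *J. Mach. Learn. Res.*, **18**(142), 1–39.

[6] Coretto, P. and Hennig, C. (2025), "Consistency for constrained maximum likelihood estimation and clustering based on mixtures of elliptically-symmetric distributions under general data generating processes," *J. Multivariate Anal.*, **209**, 105446.

[7] Cover, T.M. and Thomas, J.A. (2006), *Elements of Information Theory*, 2nd ed., Wiley.

[8] Fefferman, C., Mitter, S. and Narayanan, H. (2016), "Testing the manifold hypothesis," *J. Amer. Math. Soc.*, **29**, 983–1049.

[9] García-Escudero, L.A., Gordaliza, A., Matrán, C. and Mayo-Iscar, A. (2015), "Avoiding spurious local maximizers in mixture modeling," *Stat. Comput.*, **25**, 619–633.

[10] Hathaway, R.J. (1985), "A constrained formulation of maximum-likelihood estimation for normal mixture distributions," *Ann. Statist.*, **13**, 795–800.

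[11] Klochkov, Y., Kroshnin, A. and Zhivotovskiy, N. (2021), "Robust $k$-means clustering for distributions with two moments," *Ann. Statist.*, **49**, 2206–2230.

[12] Maugis, C. and Michel, B. (2011), "A non asymptotic penalized criterion for Gaussian mixture model selection," *ESAIM Probab. Stat.*, **15**, 41–68.

[13] Nguyen, H.D. (2027), "Likelihood estimation of Gaussian mixtures with one mode per component," arXiv:2612.40592.

[14] Pajor, A. and Tomczak-Jaegermann, N. (1986), "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, **97**, 637–642.

[15] Talagrand, M. (2014), *Upper and Lower Bounds for Stochastic Processes*, Springer.

[16] Tanaka, K. (2009), "Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters," *Scand. J. Statist.*, **36**, 171–184.

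[17] Telgarsky, M. and Dasgupta, S. (2013), "Moment-based uniform deviation bounds for $k$-means and friends," *Adv. Neural Inf. Process. Syst.*, **26**.

[18] van der Vaart, A.W. and Wellner, J.A. (1996), *Weak Convergence and Empirical Processes*, Springer.

[19] van Handel, R. (2018), "Chaining, interpolation, and convexity," *J. Eur. Math. Soc.*, **20**, 2413–2435.
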